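\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\sgnpow}[2]{\lfloor #1 \rceil^{#2}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Exact Gain Condition for the Modified Implicit Discretization of the Super-Twisting Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines all positive gains for which the modified implicitly discretized super-twisting controller reaches its dead-beat set in finite time from every initial state and under every perturbation with Lipschitz constant $L$. A constant sampling time is assumed, and there is no measurement noise or actuator saturation. The necessary and sufficient condition is that the integral gain $\beta$ exceeds $L$ and that the square-root gain $\alpha$ is at least the critical gain $\alpha_c(\beta,L)$ of the continuous-time algorithm. The condition does not depend on the sampling time, and it is strictly weaker than the known requirement $\beta>L$, $\alpha>\sqrt{\beta+L}$. For $L>0$ it includes the boundary $\alpha=\alpha_c$, where the continuous-time loop has periodic solutions. Explicit bounds on the convergence time are derived. For $\beta>L>0$ and $\alpha<\alpha_c$, the robust domain of attraction is estimated and unbounded solutions are constructed.
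\end{abstract}

\section{Introduction}\label{sec:intro}
Sliding mode controllers compensate unknown disturbances exactly in continuous time, but a sampled implementation can lose this property and chatter. Implicit discretization is an established remedy~\cite{Acary2010}. It was applied to the Super-Twisting Controller (STC)~\cite{Levant1993} by Brogliato \textit{et al.}~\cite{Brogliato2020}. Andritsch \textit{et al.}~\cite{Andritsch2024} modified that scheme so that unbounded Lipschitz-continuous perturbations are rejected as well. Once their closed loop enters a certain set $\M$, it behaves as a dead-beat system. The gains $\alpha$ and $\beta$ therefore have to be chosen such that $\M$ is reached.

For a perturbation with Lipschitz constant $L>0$, two sufficient conditions are known:
\begin{itemize}
\item any $\alpha>0$, if $\beta$ exceeds $4L$ and a bound that grows with the initial state and the sampling rate~\cite{Andritsch2024}, and
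\item $\beta>L$ and $\alpha>\sqrt{\beta+L}$, for all initial states~\cite{Seeber2025}.
\end{itemize}
In continuous time, the exact condition is $\beta>L$ and $\alpha>\alpha_c(\beta,L)$, with a critical gain $\alpha_c$ that is recalled below~\cite{Levant1998,Seeber2018,Fomichev2023}. The gap is considerable, since $\alpha_c$ tends to zero as $\beta$ grows, while $\sqrt{\beta+L}$ tends to infinity.

This paper closes the gap. For a constant sampling time $h$, exact measurements and an unsaturated actuator, the following is proven:
\begin{itemize}
\item positive gains yield global finite-time convergence to $\M$ under all admissible disturbances if and only if $\beta>L$ and $\alpha\geq\alpha_c$,
\item for $\beta>L$ and $\alpha>\alpha_c$, the convergence time has an explicit bound that remains finite as $h\to0$,
\item for $\beta>L>0$ and $\alpha=\alpha_c$, the worst-case convergence time from a fixed ball around the origin is of exact order $1/h$ as $h\to0$, and
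\item for $\beta>L>0$ and $0<\alpha<\alpha_c$, an explicit set of initial states is still attracted, while unbounded solutions exist for every $h$.
\end{itemize}

Section~\ref{sec:related} recalls the controller and the known conditions. The new results are stated in Section~\ref{sec:main} and compared with the earlier ones in Section~\ref{sec:eval}. There it is also shown that the established proof technique, based on convex sublevel sets, cannot cover the whole gain region when $L>0$. The longer proofs are collected in the appendices.

\subsection*{Mathematical Notations}
For $x\in\mathbb R$, write $\sgnpow{x}{1/2}=\sign(x)\sqrt{|x|}$ and $\sat(x)=\max(-1,\min(1,x))$. Discontinuous differential equations are understood in the sense of Filippov. The abbreviations
\[
a=\beta-L,\qquad b=\beta+L,\qquad F(z)=z+\alpha\sgnpow{z}{1/2}
\]
are used throughout. The function $F$ is odd and increasing, and $|F(z)-F(z')|\geq|z-z'|$. For $\zeta>-1$, let
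\[
I(\zeta)=\int_0^\infty\!\!\frac{\dd\xi}{\xi^2+2\zeta\xi+1}=
\begin{cases}
\frac{\arccos\zeta}{\sqrt{1-\zeta^2}} & \text{if } |\zeta|<1,\\
1 & \text{if } \zeta=1,\\
\frac{\arcosh\zeta}{\sqrt{\zeta^2-1}} & \text{if } \zeta>1.
\end{cases}
\]

\section{Related Work}\label{sec:related}
The plant is $\dot x_1=u+\varphi$, $\dot\varphi=\Delta$, with a measurable disturbance satisfying $|\Delta(t)|\leq L$. Closing the loop with the STC $u=-\alpha\sgnpow{x_1}{1/2}+\nu$, $\dot\nu=-\beta\sign(x_1)$ and setting $x_2=\nu+\varphi$ gives
\begin{equation}\label{ct}
\dot x_1=-\alpha\sgnpow{x_1}{1/2}+x_2,\qquad \dot x_2=-\beta\sign(x_1)+\Delta.
\end{equation}
For the sampled loop, let $u(t)=u_k$ on $[kh,(k+1)h)$ and let $\varphi_k$ be the mean of $\varphi$ over this interval. The samples $x_{1,k}=x_1(kh)$ then satisfy
\[
x_{1,k+1}=x_{1,k}+hu_k+h\varphi_k,\qquad \varphi_{k+1}=\varphi_k+h\Delta_k,
\]
where
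\begin{equation}\label{avg}
\Delta_k=\frac1{h^2}\int_{kh}^{(k+1)h}\!\int_\tau^{\tau+h}\Delta(t)\,\dd t\,\dd\tau.
\end{equation}
In particular, $|\Delta_k|\leq L$. Any sequence with this bound is called \emph{admissible}.

\subsection{Modified Implicit Discretization}
The controller of Andritsch \textit{et al.}~\cite{Andritsch2024} reads
\begin{align*}
u_k&=\nu_k-2h\beta s_k-\alpha\sign(x_{1,k})\,r_k,\\
\nu_{k+1}&=\nu_k-h\beta s_k,
\end{align*}
with $s_k=\sat\big(x_{1,k}/(h^2\beta)\big)$ and
\[
r_k=-\frac{h\alpha}2+\sqrt{\frac{h^2\alpha^2}4+\max(0,|x_{1,k}|-h^2\beta)}.
\]
With $x_{2,k}=\nu_k+\varphi_k$, the closed-loop system is
\begin{equation}\label{loop}
\begin{aligned}
x_{1,k+1}&=x_{1,k}-2h^2\beta s_k-h\alpha\sign(x_{1,k})\,r_k+hx_{2,k},\\
x_{2,k+1}&=x_{2,k}-h\beta s_k+h\Delta_k.
\end{aligned}
\end{equation}
The authors introduce
\begin{align*}
\M&=\{x\in\mathbb R^2: |x_1|\leq h^2\beta,\ |hx_2-x_1|\leq h^2\beta\},\\
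V_0&=2\beta|x_{1,0}-hx_{2,0}|+x_{2,0}^2.
\end{align*}
Their main theorem states that $\M$ is reached in finite time if $\alpha>0$, $V\geq V_0$, $V>0$ and
\begin{equation}\label{old1}
\beta>\max\left(4L,\ \frac{5\sqrt V}{7h},\ \sqrt{L^2+\frac{2L\sqrt V}{h^2}}\right).
\end{equation}
For $L=0$ they obtain global convergence with all positive gains.

\subsection{Analysis Based on Convex Sublevel Sets}
Seeber and Andritsch~\cite{Seeber2025} found coordinates in which~\eqref{loop} is the backward Euler discretization of~\eqref{ct}. Extending an argument from~\cite{Brogliato2020}, they show that a strict Lyapunov function of~\eqref{ct} with convex sublevel sets carries over to this discretization. With the function from~\cite{Seeber2017}, they prove global finite-time convergence for
\begin{equation}\label{old2}
\beta>L,\qquad \alpha>\sqrt{\beta+L},
\end{equation}
see~\cite[Theorem~3.4]{Seeber2025}. They also show that no causal sampled controller guarantees a steady-state error below $h^2L$~\cite[Proposition~2.1]{Seeber2025}. Condition~\eqref{old2} appears to be the best global result available for~\eqref{loop}. A convex Lyapunov function was recently certified in~\cite{Zapf2026} for $(\alpha,\beta,L)=(1.5,1.1,1)$, a tuning that satisfies~\eqref{old2}.

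\subsection{Continuous-Time Majorant}
Let $\beta>L$. The \emph{majorant} of~\eqref{ct} with amplitude $Q>0$ is the solution that starts at $(0,Q)$, with $\Delta=L$ while $x_1$ rises and $\Delta=-L$ while $x_1$ falls~\cite{Levant1998}. Set $\zeta_a=\alpha/\sqrt{8a}$, $\zeta_b=\alpha/\sqrt{8b}$ and
\begin{equation}\label{rho}
\mu=\frac{e^{-\zeta_aI(\zeta_a)}}{\sqrt{2a}},\quad
\kappa=\sqrt{2b}\,e^{-\zeta_bI(-\zeta_b)},\quad \rho=\mu\kappa,
\end{equation}
with $\kappa=0$ if $\zeta_b\geq1$. The majorant peaks at $x_1=\mu^2Q^2$ and, for $\zeta_b<1$, returns to the axis at $(0,-\rho Q)$. The computation is recalled in Appendix~\ref{app:majorant}.

The integral form of $I$ shows that $\zeta I(\zeta)$ increases strictly on $(0,\infty)$ and that $\zeta I(-\zeta)$ does so on $(0,1)$. Hence $\rho$ decreases continuously and strictly from $\sqrt{b/a}$ to $0$ as $\alpha$ runs from $0$ to $\sqrt{8b}$. The \emph{critical gain} $\alpha_c(\beta,L)$ is the unique $\alpha\geq0$ with $\rho=1$, i.e.
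\begin{equation}\label{crit}
\zeta_aI(\zeta_a)+\zeta_bI(-\zeta_b)=\frac12\ln\frac{\beta+L}{\beta-L}.
\end{equation}
It is positive for $L>0$ and zero for $L=0$.

The origin of~\eqref{ct} is globally finite-time stable under all disturbances if and only if $\rho<1$. Sufficiency goes back to Levant~\cite{Levant1998}. Exact criteria in closed form are due to Seeber and Horn~\cite{Seeber2018} and to Fomichev and Vysotskii~\cite{Fomichev2023}. For $\rho=1$, the majorant and its mirror image form a periodic solution.

\section{Exact Gain Condition}\label{sec:main}
For a solution of~\eqref{loop}, let $K$ be the first index $k\geq0$ with $x_k\in\M$, and let $K=\infty$ if there is none. The convergence time is $Kh$. The analysis uses a scaled version of the coordinates of~\cite{Seeber2025},
\[
z_k=\sign(x_{1,k})\frac{r_k^2}{h^2},\qquad q_k=\frac{x_{2,k}}h-\beta s_k-\Delta_{k-1},
\]
where $\Delta_{-1}=0$. Further, let $\delta_k=\Delta_{k-2}$. The following proposition is essentially contained in~\cite{Andritsch2024,Seeber2025}.

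\begin{proposition}\label{prop:coord}
Let $h,\alpha>0$ and $\beta>L$, and let the disturbance be admissible. Then, for $k\geq1$,
\begin{equation}\label{be}
F(z_k)=z_{k-1}+q_k,\qquad q_k=q_{k-1}-\beta s_k+\delta_k,
\end{equation}
and
\begin{equation}\label{init}
2\beta|z_0|+q_0^2\leq V_0/h^2.
\end{equation}
Moreover, $x_k\in\M$ if and only if $z_k=z_{k+1}=0$. The set $\M$ is forward invariant, and $|x_{1,k}|\leq h^2L$ for $k\geq K+2$.
\end{proposition}

\begin{proof}
From $r_k^2+h\alpha r_k=\max(0,|x_{1,k}|-h^2\beta)$ one obtains $x_{1,k}/h^2=F(z_k)+\beta s_k$. System~\eqref{loop} then gives
\begin{align*}
x_{1,k+1}/h^2&=z_k+x_{2,k}/h-\beta s_k,\\
q_{k+1}&=x_{2,k}/h-\beta s_k-\beta s_{k+1},
\end{align*}
which yields~\eqref{be}. Note that $|s_k|\leq1$, and that $s_k=\sign(z_k)$ if $z_k\neq0$. Therefore
\begin{equation}\label{inc}
\begin{aligned}
|q_k-q_{k-1}|&\leq b &&\text{for all } k\geq1,\\
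\sign(z_k)(q_k-q_{k-1})&\leq-a &&\text{if } z_k\neq0.
\end{aligned}
\end{equation}
Inequality~\eqref{init} follows from
\begin{align*}
V_0/h^2&=2\beta|F(z_0)-q_0|+(q_0+\beta s_0)^2\\
&\geq2\beta s_0\big(F(z_0)-q_0\big)+q_0^2+2\beta s_0q_0.
\end{align*}
Next, $z_k=0$ means $|x_{1,k}|\leq h^2\beta$, and in this case $x_{1,k+1}=hx_{2,k}-x_{1,k}$. This proves the description of $\M$.

If $z_k=z_{k+1}=0$, then $q_{k+1}=0$ and $F(z_{k+2})=q_{k+2}$. By~\eqref{inc}, the two sides would have opposite signs if $z_{k+2}\neq0$. Hence $z_{k+2}=q_{k+2}=0$ and $x_{1,k+2}=h^2\beta s_{k+2}=h^2\Delta_k$.
\end{proof}

The main result is the following.

\begin{theorem}\label{thm:main}
Let $h,\alpha,\beta>0$ and $L\geq0$. The state of~\eqref{loop} reaches $\M$ in finitely many steps, for every initial state and every admissible disturbance, if and only if
\begin{equation}\label{cond}
\beta>L\qquad\text{and}\qquad\alpha\geq\alpha_c(\beta,L).
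\end{equation}
In this case the state remains in $\M$, and $|x_{1,k}|\leq h^2L$ for all $k\geq K+2$.
\end{theorem}

It is deduced from two quantitative statements. Since $\kappa=\kappa(\alpha)$ decreases from $\sqrt{2b}$ to $0$, there is a unique $\alpha_*>0$ with $\kappa(\alpha_*)=\alpha_*$. Define
\begin{equation}\label{bar}
\begin{aligned}
\bar\alpha&=\min(\alpha,\alpha_*),&\bar\kappa&=\kappa(\bar\alpha),\\
\bar\rho&=\mu\bar\kappa,&\varepsilon&=\frac b3-\frac{\bar\alpha(\bar\alpha+\bar\kappa)}4,
\end{aligned}
\end{equation}
where $\mu$ is evaluated at $\alpha$. Lemma~\ref{lem:const} in Appendix~\ref{app:majorant} shows that $\varepsilon>0$, and that $\bar\rho<1$ whenever $\alpha>\alpha_c$.

\begin{theorem}\label{thm:upper}
Let $h,\alpha>0$, $\beta>L\geq0$ and $R=\frac1h\sqrt{bV_0/a}$. The following holds for every admissible disturbance.
\begin{enumerate}
\item[(a)] If $\alpha>\alpha_c$, then
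\[
K\leq1+\frac{5R}{a(1-\bar\rho)}.
\]
\item[(b)] Let $(\lambda,\eta)=(\sqrt{b/a},b)$. If $\alpha\leq\alpha_c$, the choice $(\lambda,\eta)=(\rho,\varepsilon)$ is allowed as well. If $\sigma\coloneqq\eta-(\lambda^2-1)R>0$, then
\[
K\leq1+\frac{5R(R+\eta)}{a\sigma}.
\]
\end{enumerate}
In particular, for $\alpha=\alpha_c$ every initial state yields $K\leq1+5R(R+\varepsilon)/(a\varepsilon)$.
\end{theorem}

Appendix~\ref{app:upper} contains the proof.

\begin{theorem}\label{thm:lower}
Let $h>0$, $\beta>L>0$ and $C=22b^2/a$. Consider an initial state with $x_{1,0}=0$.
\begin{enumerate}
\item[(a)] If $0<\alpha<\alpha_c$ and $|x_{2,0}|\geq h\rho C/(\rho-1)$, then $x_{1,k}$ is unbounded for some admissible disturbance.
\item[(b)] If $\alpha=\alpha_c$ and $|x_{2,0}|\geq2hC$, then $K\geq x_{2,0}^2/(4bCh^2)$ for some admissible disturbance.
\end{enumerate}
In both cases the disturbance can be generated through~\eqref{avg} by a piecewise constant signal $\Delta(t)\in\{-L,L\}$.
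\end{theorem}

Appendix~\ref{app:lower} contains the proof.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sufficiency follows from Theorem~\ref{thm:upper} and Proposition~\ref{prop:coord}. If $\beta>L$ and $\alpha<\alpha_c$, the unbounded solution of Theorem~\ref{thm:lower}(a) never enters the bounded invariant set $\M$. If $\beta\leq L$, choose $\Delta\equiv\beta$, $x_{1,0}>h^2\beta$ and $x_{2,0}=2h\beta+\alpha r_0$. This is an equilibrium of~\eqref{loop} outside of $\M$.
\end{proof}

All these counterexamples stem from signals with $|\Delta(t)|\leq L$. Condition~\eqref{cond} is therefore also necessary for the sampled continuous-time plant, although not every admissible sequence has the form~\eqref{avg}.

\section{Evaluation of the Gain Condition}\label{sec:eval}

\subsection{Global Convergence}
By Lemma~\ref{lem:const}, $\alpha_c<\sqrt{2(\beta+L)/3}$. Thus~\eqref{cond} is strictly weaker than~\eqref{old2} for every $\beta>L$. Table~\ref{tab} lists some values. As $\beta/L\to\infty$, the right-hand side of~\eqref{crit} is asymptotic to $L/\beta$. Then $\zeta_a,\zeta_b\to0$, and $I(0)=\pi/2$ gives
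\[
\alpha_c\sim\frac{2\sqrt2}{\pi}\,\frac{L}{\sqrt\beta}.
\]
The bound in~\eqref{old2} thus exceeds the exact one by a factor of order $\beta/L$.

\begin{table}[t]
\centering
\caption{Lower limits on $\alpha/\sqrt L$ for global convergence (rounded).}\label{tab}
\begin{tabular}{lcccc}
\hline
$\beta/L$ & 1.1 & 2 & 4 & 10\\
\hline
Sufficient condition~\eqref{old2} & 1.449 & 1.732 & 2.236 & 3.317\\
Exact condition~\eqref{cond} & 0.991 & 0.656 & 0.453 & 0.285\\
\hline
\end{tabular}
\end{table}

\subsection{Convergence Time}
Let $\beta>L$. For $\alpha>\alpha_c$, Theorem~\ref{thm:upper}(a) bounds $Kh$ by $h+c\sqrt{V_0}$ with a constant $c$ that is independent of $h$. The square root cannot be improved. Indeed, $q_{K+1}=0$ and~\eqref{inc} imply $(K+1)h\geq|x_{2,0}|/b$ when $x_{1,0}=0$.

For $\alpha=\alpha_c>0$, Theorems~\ref{thm:upper} and~\ref{thm:lower}(b) show that the worst-case convergence time from a fixed ball around the origin is of exact order $1/h$ as $h\to0$. On this boundary the loop converges only because of the damping that the discretization introduces.

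\subsection{Bounded Sets of Initial States}
For $\beta>L$ and any $\alpha>0$, the first choice in Theorem~\ref{thm:upper}(b) guarantees convergence if
\begin{equation}\label{local}
2L\sqrt{V_0}<h\,a\sqrt{ab}.
\end{equation}
This contains the result~\eqref{old1}. Indeed, $\beta>4L$ and $\sqrt{V_0}<7h\beta/5$ give $2L\sqrt{V_0}<0.7h\beta^2$, whereas $a\sqrt{ab}>3\sqrt{15}\,\beta^2/16>0.72\beta^2$. The third term in~\eqref{old1} is hence not needed.

Now fix $\beta>L>0$ and let $\alpha\uparrow\alpha_c$. Consider the largest interval of the $x_2$-axis around the origin from which $\M$ is reached under all admissible disturbances. By the second choice in Theorem~\ref{thm:upper}(b) and by Theorem~\ref{thm:lower}(a), its length is of exact order $h/(\rho-1)$.

\subsection{Limits of Convex Sublevel Sets}
The method of~\cite{Brogliato2020,Seeber2025} requires convex invariant sets of the continuous-time system. Near the critical gain there are none.

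\begin{proposition}\label{prop:convex}
Let $\beta>L>0$. There is $\alpha_1>\alpha_c$ such that, for $\alpha\in[\alpha_c,\alpha_1)$, no compact convex neighborhood of the origin is forward invariant for~\eqref{ct} under all disturbances with $|\Delta(t)|\leq L$.
\end{proposition}

\begin{proof}
Let $\alpha=\alpha_c$ and take the majorant from $(0,1)$ to $(0,-1)$. Near its end, $x_2$ is affine in $t$ and $\ddot x_1=-b-\alpha\dot x_1/(2\sqrt{x_1})\to+\infty$. There, $x_1$ is a strictly convex function of $x_2$. The midpoint of a chord of this part thus has a larger $x_1$ than the majorant has at the same $x_2$.

Continue from this midpoint with $\Delta=-L$. The resulting solution and the falling part of the majorant both obey the linear system~\eqref{lin} with $c=b$. They cannot meet, not even on the axis, so the new solution arrives at $x_1=0$ with $x_2<-1$. The solutions of~\eqref{lin} depend continuously on $\alpha$ and cross the axes transversally. Hence the arrival with $x_2<-1$ persists for $\alpha$ near $\alpha_c$.

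Suppose that an invariant set as in the statement exists for such an $\alpha$. System~\eqref{ct} is odd, and its trajectories are preserved by $(x_1,x_2)\mapsto(c^2x_1,cx_2)$, $c>0$. One may thus assume that $(0,1)$ maximizes $|x_2|$ among the points of the set with $x_1=0$. The set then contains the majorant, the midpoint, and a point $(0,x_2)$ with $x_2<-1$, which is a contradiction.
\end{proof}

\section{Conclusion}
The modified implicit discretization of the STC converges globally for all gains for which the continuous-time controller does. It also converges on the boundary $\alpha=\alpha_c$ with $\beta>L>0$, and for no other positive gains. The admissible gains are thus the same for every constant sampling time. The bounds on the convergence time and on the domain of attraction have the correct order in the sense of Section~\ref{sec:eval}, but their constants are not optimized. Measurement noise, actuator saturation and varying sampling times remain to be studied.

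\appendices

\section{Derivation of the Majorant}\label{app:majorant}
For $c\in\{a,b\}$, consider
\begin{equation}\label{arc}
\dot{\hat z}=\hat q-\alpha\sqrt{\hat z},\qquad\dot{\hat q}=-c,\qquad\hat z\geq0.
\end{equation}
The standard substitution $w=\sqrt{\hat z}$, $v=\dot{\hat z}$, $\dd t=2w\,\dd\tau$, cf.~\cite{Moreno2012,Seeber2018}, gives
\begin{equation}\label{lin}
w'=v,\qquad v'=-\alpha v-2cw,
\end{equation}
where the prime denotes $\dd/\dd\tau$. The quantities $N=v^2+\alpha vw+2cw^2$ and $\xi=v/w$ satisfy $N'=-\alpha N$ and $\xi'=-(\xi^2+\alpha\xi+2c)$.

The \emph{rising arc} has $c=a$, starts at $(\hat z,\hat q)=(0,Q)$ and ends when $v=0$. On it, $\xi$ runs from $+\infty$ to $0$, which takes $\tau=2\zeta_aI(\zeta_a)/\alpha$. Comparing $N$ at both ends shows that the end point is $(\mu^2Q^2,\alpha\mu Q)$. As $\hat q$ decreases,
\begin{equation}\label{amu}
\alpha\mu<1.
\end{equation}
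Since $v'<0$ on this arc, $\hat z$ is concave in $t$.

The \emph{falling arc} has $c=b$ and starts at $(M^2,\alpha M)$ with $M>0$. For $\zeta_b<1$, $\xi$ runs from $0$ to $-\infty$, which takes $\tau=2\zeta_bI(-\zeta_b)/\alpha$. Hence $\hat z$ decreases and the arc ends at $(0,-\kappa M)$. Joining both arcs with $M=\mu Q$ gives the majorant.

\begin{lemma}\label{lem:const}
Let $\alpha>0$ and $\beta>L$. Then $\alpha_c<\alpha_*<\sqrt{2b/3}$, and
\[
\bar\alpha\leq\bar\kappa,\qquad\bar\kappa^2>b/2,\qquad0<\varepsilon<b/3.
\]
Moreover, $\bar\rho<1$ if $\alpha>\alpha_c$, and $\bar\rho=\rho$ if $\alpha\leq\alpha_c$.
\end{lemma}

\begin{proof}
Write $\kappa=\sqrt{2b}\,e^{-\phi(\zeta_b)}$ with
\[
\phi(\zeta)=\frac{\zeta(\pi/2+\arcsin\zeta)}{\sqrt{1-\zeta^2}},\qquad
\zeta\frac{\dd\phi}{\dd\zeta}=\frac{\phi+\zeta^2}{1-\zeta^2}.
\]
The gain $\alpha_0=\sqrt{2b/3}$ corresponds to $\zeta_0=1/\sqrt{12}$. From $0.288<\arcsin\zeta_0<0.302$ one obtains
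\[
\tfrac12\ln3<0.56<\phi(\zeta_0)<0.57<\ln2.
\]
Thus $b/2<\kappa(\alpha_0)^2<\alpha_0^2$. Since $\kappa$ decreases, it follows that $\alpha_*<\alpha_0$, $\bar\kappa^2>b/2$ and $\bar\alpha\leq\alpha_*\leq\bar\kappa$.

On $[0,\zeta_0]$ one has $\zeta\,\dd\phi/\dd\zeta<\frac{12}{11}(0.57+\frac1{12})<1$. Therefore $\alpha\kappa=4b\zeta_be^{-\phi(\zeta_b)}$ increases on $[0,\alpha_0]$. This gives $\bar\alpha(\bar\alpha+\bar\kappa)<2\alpha_0^2=4b/3$, so that $0<\varepsilon<b/3$.

Finally, $\bar\rho=\rho$ for $\alpha\leq\alpha_*$. For $\alpha\geq\alpha_*$, inequality~\eqref{amu} gives $\rho\leq\bar\rho=\mu\alpha_*\leq\mu\alpha<1$. The remaining claims follow.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
The proof compares each half-turn of~\eqref{be} with the majorant. Concavity handles the rising arc. The falling arc is not concave, and the following lemma is used instead. It concerns the fall of~\eqref{be} read backward in time. The idea is to shift $\sqrt{z}$ by $\alpha/3$, after which the recursion dominates the differential equation in integrated form.

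\begin{lemma}\label{lem:fall}
Let $0<\alpha\leq\alpha_*$, $P>0$, $J\geq1$ and $0=w_0<w_1<\dots<w_J$. With $v_j=P-jb+\alpha w_j$, assume that
\begin{equation}\label{rec}
w_{j+1}^2=w_j^2+v_j\quad(0\leq j<J),\qquad v_J\leq0.
\end{equation}
Then $\kappa^2w_J^2\geq P^2+\varepsilon P$.
\end{lemma}

\begin{proof}
Here $\bar\alpha=\alpha$ and $\bar\kappa=\kappa$. By Lemma~\ref{lem:const}, $\alpha^2<2b/3$, $\alpha\leq\kappa$ and $\kappa^2>b/2$.

\step{Step 1: Interpolation.}
Define $W(t)>0$ by $W(j)=w_j+\alpha/3$, with $W^2$ affine on each $[j,j+1]$, $j<J$, and $W(t)=W(J)$ for $t\geq J$. Let
\begin{align*}
p(t)&=P+\frac b2-\frac{\alpha^2}3-bt,\\
X(t)&=\frac{\alpha^2}9-\frac b8+\int_0^t\big(\alpha W(\tau)+p(\tau)\big)\,\dd\tau.
\end{align*}
It is claimed that $D\coloneqq W^2-X\geq0$ on $[0,\infty)$.

Let $t=j+\theta$ with $j<J$ and $0<\theta<1$, and let $d=w_{j+1}-w_j>0$. Then
\begin{align*}
\tfrac{\dd}{\dd t}W^2&=v_j+\tfrac23\alpha d,\\
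\dot X&=v_j+\alpha\big(W(t)-W(j)\big)+b\big(\tfrac12-\theta\big).
\end{align*}
Furthermore,
\[
W(t)^2=W(j)^2+2\theta dW(j)+\theta d^2\leq\big(W(j)+\sqrt\theta\,d\big)^2.
\]
Hence $\dot D\geq\alpha d(\frac23-\sqrt\theta)+b(\theta-\frac12)$. The integral of the first term from $0$ to $\theta$ is $\frac23\alpha d(\theta-\theta^{3/2})\geq0$. Therefore
\begin{equation}\label{D}
D(j+\theta)\geq D(j)-\tfrac b2\theta(1-\theta),\qquad0\leq\theta\leq1.
\end{equation}
For $j=J$ one has $\dot D=-v_J+b(\theta-\frac12)$, so~\eqref{D} holds for all $\theta\geq0$. Since $D(0)=b/8$, induction gives $D(j)\geq b/8$ for $j\leq J$. The claim now follows from $\theta(1-\theta)\leq1/4$.

\step{Step 2: Comparison with the falling arc.}
It is shown next that
\begin{equation}\label{B}
\kappa^2\big(w_J+\alpha/3\big)^2\geq B\coloneqq p(0)^2+2bX(0).
\end{equation}
Only $B>0$ needs attention. Because $X(0)<0<p(0)$, there is $t_0>0$ with $p(t_0)=\sqrt B$, and
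\[
X(t_0)>X(0)+\frac{p(0)^2-B}{2b}=0.
\]
Let $Y$ be the $\hat z$-component of the falling arc with $M=\sqrt B/\kappa$, traversed backward from its end point and started at time $t_0$. Then $Y(t_0)=0$, $\dot Y=\alpha\sqrt Y+p$, and $Y$ rises to $B/\kappa^2$. As long as $X>Y$, Step~1 gives $W\geq\sqrt X>\sqrt Y$ and thus $\dot X>\dot Y$. So $X>Y$ holds on the whole arc. With $X\leq W^2\leq W(J)^2$, this proves~\eqref{B}.

\step{Step 3: Removal of the shift.}
Let $S=\kappa w_J$. Expanding~\eqref{B} gives
\begin{align}
S^2+\tfrac23\alpha\kappa S&\geq P^2+\big(b-\tfrac23\alpha^2\big)P-\tfrac19\alpha^2(\kappa^2+b-\alpha^2)\nonumber\\
&\geq P^2+\big(b-\tfrac23\alpha^2\big)P-\tfrac19b\kappa^2,\label{S}
\end{align}
where the second line uses $(\kappa^2-\alpha^2)(b-\alpha^2)\geq0$.

Suppose that $S^2<P^2+\varepsilon P$. Then also $S<P+\varepsilon/2$. Insert both bounds into~\eqref{S} and use $b-\frac23\alpha(\alpha+\kappa)=\frac19b+\frac83\varepsilon$. This yields
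\[
(b+15\varepsilon)P<b\kappa^2+3\varepsilon\alpha\kappa\leq(b+3\varepsilon)\kappa^2.
\]
On the other hand, $S^2\geq\kappa^2w_1^2=\kappa^2P$, so that $P>\kappa^2-\varepsilon$. Together these give $12\varepsilon\kappa^2<\varepsilon(b+15\varepsilon)$. With $0<\varepsilon<b/3$ it follows that $\kappa^2<b/2$, which is a contradiction.
\end{proof}

Theorem~\ref{thm:upper} can now be proven. System~\eqref{be} is odd, so every statement below for $z>0$ has a mirror image for $z<0$.

\step{Step 1: An energy estimate.}
As a variant of the Lyapunov function in~\cite{Andritsch2024}, let $G_k=2bz_k+f(q_k)$ with
\[
f(q)=\begin{cases}\frac ba q^2&\text{if } q\geq0,\\ q^2+b|q|&\text{if } q<0.\end{cases}
\]
Then
\begin{equation}\label{G}
G_k\leq G_{k-1}\quad\text{if } z_k>0\text{ or } z_k=0<z_{k-1}.
\end{equation}
Indeed, $z_k-z_{k-1}\leq q_k$ by~\eqref{be}, so it suffices to show $f(q_k)+2bq_k\leq f(q_{k-1})$.

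\emph{Case 1:} $q_k\geq0$. The alternative $z_k=0<z_{k-1}$ would give $q_k<0$, so $z_k>0$. By~\eqref{inc}, $q_{k-1}\geq q_k+a$, and the inequality follows.

\emph{Case 2:} $q_k=-P<0$. The left-hand side equals $P^2-bP$, which is not positive for $P\leq b$. For $P>b$,~\eqref{inc} gives $q_{k-1}\leq b-P<0$, and so $f(q_{k-1})\geq f(b-P)=P^2-bP$.

\step{Step 2: Decomposition into half-turns.}
Call $m\geq0$ a \emph{crossing} if $z_{m+1}\neq0$ and $z_mz_{m+1}\leq0$, and call $|q_m|$ its \emph{amplitude}. If $z_m\leq0<z_{m+1}$, then~\eqref{be} and~\eqref{inc} give
\begin{equation}\label{amp}
q_m\geq q_{m+1}+a>|z_m|+a.
\end{equation}
Thus every amplitude exceeds $a$, and $q_m$ has the sign of $z_{m+1}$.

Let $m$ be a crossing with $z_{m+1}>0$, or let $m=0$ and $z_0>0$. Let $n\geq m$ be maximal such that $z_k>0$ for $m<k\leq n$. For these $k$ one has $q_k\leq q_m-a(k-m)$ and, by~\eqref{G}, $f(q_k)\leq G_m$. Hence $n$ is finite, and $z_n>0\geq z_{n+1}$.

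If $z_{n+1}=0$, then $q_{n+1}=-z_n<0$. This excludes $z_{n+2}>0$, which would give $F(z_{n+2})=q_{n+2}<0$. Three possibilities remain, and they define an index $m'$:
\begin{enumerate}
\item[(i)] $z_{n+1}<0$, and $m'=n$ is the next crossing,
\item[(ii)] $z_{n+1}=0>z_{n+2}$, and $m'=n+1$ is the next crossing,
\item[(iii)] $z_{n+1}=z_{n+2}=0$, and $m'=n+1=K$.
\end{enumerate}
The stretch from $m$ to $m'$ is called a \emph{half-turn} if $z_m\leq0$, and the \emph{initial segment} if $m=0$ and $z_0>0$. In both cases
\begin{equation}\label{len}
m'-m\leq1+\frac{q_m-q_n}a,
\end{equation}
and $G_k\leq G_m$ for $m\leq k\leq m'$.

By~\eqref{init}, $|q_0|\leq R$ and $G_0\leq R^2+bR$. Hence $q_k\geq-R$ on the initial segment. This segment therefore has at most $1+2R/a$ steps, and the first amplitude, if there is one, is at most $R$. If $z_0=0$, there is no initial segment. Then either $K=0$, or $0$ is a crossing with amplitude $|q_0|\leq R$.

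\step{Step 3: Height of a half-turn.}
Consider a half-turn with $q_m=Q>0$. Let $\hat z$ be the rising arc from $(0,Q)$, continued by the constant $\mu^2Q^2$ after its peak. This function is concave and continuously differentiable, and $\dot{\hat z}\geq Q-at-\alpha\sqrt{\hat z}$ for all $t\geq0$. Concavity gives $\hat z(i)-\hat z(i-1)\geq\dot{\hat z}(i)$. For $1\leq i\leq n-m$ it follows that
\begin{align*}
F(\hat z(i))&\geq\hat z(i-1)+Q-ai,\\
F(z_{m+i})&\leq z_{m+i-1}+Q-ai,
\end{align*}
where the second line is due to~\eqref{be} and~\eqref{inc}. As $z_m\leq0=\hat z(0)$, induction yields $z_{m+i}\leq\hat z(i)$. Therefore
\begin{equation}\label{height}
z_k\leq\mu^2Q^2\qquad(m\leq k\leq m').
\end{equation}

\step{Step 4: Return of a half-turn.}
In the same half-turn, let $m<k\leq m'$ and $q_k=-P<0$. Then
\begin{equation}\label{ret}
P^2+bP\leq\frac baQ^2\qquad\text{and}\qquad P^2+\varepsilon P\leq\bar\rho^2Q^2.
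\end{equation}
The first inequality follows from $f(q_k)\leq G_k\leq G_m\leq f(Q)$.

For the second one, set $w_0=0$ and $v_j=P-jb+\bar\alpha w_j$, and define $w_{j+1}=(w_j^2+v_j)^{1/2}$ as long as $v_j>0$. It is claimed that $k-j>m$ and $z_{k-j}\geq w_j^2$ whenever $w_j$ is defined. This holds for $j=0$. If it holds for $j$ and $v_j>0$, then $q_{k-j}\leq-P+jb$ and $\alpha\geq\bar\alpha$ give
\[
z_{k-j-1}=F(z_{k-j})-q_{k-j}\geq w_j^2+v_j=w_{j+1}^2>0.
\]
Since $z_m\leq0$, this also shows $k-j-1>m$, and the claim follows.

The recursion thus stops at some $J$ with $1\leq J<k-m$ and $v_J\leq0$. Lemma~\ref{lem:fall}, applied with the gain $\bar\alpha$, and~\eqref{height} give
\[
P^2+\varepsilon P\leq\bar\kappa^2w_J^2\leq\bar\kappa^2z_{k-J}\leq\bar\rho^2Q^2.
\]

\step{Step 5: Summation.}
Let $Q_1,Q_2,\dots$ be the successive amplitudes. Recall that $Q_1\leq R$, and note that~\eqref{ret} applies with $Q=Q_i$ and $P=Q_{i+1}$.

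In case (a),~\eqref{ret} gives $P\leq\bar\rho Q_i<Q_i$ throughout the $i$-th half-turn. Hence $\sum_iQ_i\leq\Sigma$ with $\Sigma=R/(1-\bar\rho)$.

In case (b), let $\psi(Q)=Q^2+\eta Q$. Here $\lambda\geq1$ and $0<\sigma\leq\eta$, and $\bar\rho=\rho$ for the second choice of $(\lambda,\eta)$. If $Q_i\leq R$, then~\eqref{ret} gives
\[
\psi(P)\leq\lambda^2Q_i^2\leq Q_i^2+(\lambda^2-1)RQ_i=\psi(Q_i)-\sigma Q_i.
\]
Again $P<Q_i$, so all amplitudes are at most $R$. The right-hand side is nonnegative, and summing over $i$ yields $\sum_iQ_i\leq\Sigma$ with $\Sigma=R(R+\eta)/\sigma$.

In both cases $R\leq\Sigma$. Since $Q_i>a$, there are only finitely many crossings, and so $K<\infty$ by Step~2. By~\eqref{len}, the $i$-th half-turn has at most $1+2Q_i/a\leq3Q_i/a$ steps. Adding the initial segment gives
\[
K\leq1+\frac{2R}a+\frac{3\Sigma}a\leq1+\frac{5\Sigma}a,
\]
which proves both bounds.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
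Here $0<\alpha\leq\alpha_c$, and hence $2b\mu^2\geq\rho^2\geq1$. The terminology of Appendix~\ref{app:upper} is kept.

\step{Step 1: Choice of the disturbance.}
Let $m$ be a crossing with $z_{m+1}>0$ and amplitude $Q\geq C$. Assume that $\delta_{m+1}=L$, or that $m=0$, in which case $\delta_1=0$. Let $(\hat z,\hat q)$ be the majorant with amplitude $Q$, with peak time $t_1$ and end time $t_2$. Continue $\hat q$ beyond $t_2$ with slope $-b$. From $\dot{\hat z}\leq Q$ and $\dot{\hat q}\leq-a$ one obtains
\[
11\leq\frac Q{2b}\leq\mu^2Q\leq t_1\leq\frac Qa,\qquad t_2\leq\frac{2\rho Q}a.
\]
With $i_0=\lceil t_1\rceil$, choose for $i\geq2$
\begin{equation}\label{dist}
\delta_{m+i}=\begin{cases}L&\text{if } i<i_0,\\0&\text{if } i=i_0,\\-L&\text{if } i>i_0.\end{cases}
\end{equation}
Steps~2 and~3 show that the half-turn ends in a crossing $m'$ with $\delta_{m'+1}=-L$ and with amplitude
\begin{equation}\label{grow}
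Q'\geq\rho Q-C.
\end{equation}

\step{Step 2: Distance from the majorant.}
Let $j\geq2$ be the first positive index with $z_{m+j}\leq0$, so that $n=m+j-1$. Compare the increments of $q_{m+i}$ and $\hat q(i)$ for $1\leq i\leq j$. The disturbance terms differ only for $i=1$ and $i=i_0$, by at most $L$ each. The sign terms differ only for $i=j$, by at most $2\beta$. Hence
\begin{equation}\label{qerr}
|q_{m+i}-\hat q(i)|\leq2b\qquad(1\leq i\leq j).
\end{equation}
As $q_{m+j}=F(z_{m+j})-z_n<0$, it follows that $\hat q(j)<2b$.

Suppose that $j<t_2$. By~\eqref{arc}, for $1\leq i\leq j$,
\[
F(\hat z(i))=\hat z(i-1)+\hat q(i)+e_i,
\]
where $e_i=\hat z(i)-\hat z(i-1)-\dot{\hat z}(i)$. The sum of the $|e_i|$ is at most the total variation of $\dot{\hat z}=\hat q-\alpha\sqrt{\hat z}$. By~\eqref{amu}, this variation is at most $(1+\rho+2\alpha\mu)Q\leq4\rho Q$. Subtracting~\eqref{be} gives
\[
|z_{m+i}-\hat z(i)|\leq|z_{m+i-1}-\hat z(i-1)|+2b+|e_i|.
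\]
With $|z_m|<Q$ from~\eqref{amp} and $z_{m+j}\leq0$, summation yields
\begin{equation}\label{zerr}
\hat z(j)\leq Q+2bt_2+4\rho Q\leq\frac{9\rho bQ}a.
\end{equation}

\step{Step 3: The next amplitude.}
It is claimed that
\begin{equation}\label{qj}
\hat q(j)\leq-\rho Q+18b^2/a.
\end{equation}

\emph{Case 1:} $j\geq t_2$. Then $\hat q(j)\leq-\rho Q$.

\emph{Case 2:} $j\leq t_1$. Concavity, $t_1\leq Q/a$ and $aj=Q-\hat q(j)>Q-2b\geq20b^2/a$ give
\[
\hat z(j)\geq\mu^2Q^2\frac j{t_1}\geq\mu^2Q\,aj>\frac{10\rho bQ}a.
\]
This contradicts~\eqref{zerr}, so the case does not occur.

\emph{Case 3:} $t_1<j<t_2$. On the falling arc $\dot{\hat z}\leq\min(\hat q,0)$. Thus $2b\hat z+\min(\hat q,0)^2$ is nonincreasing, and its final value is $\rho^2Q^2$. By~\eqref{zerr},
\[
\min(\hat q(j),0)^2\geq\rho Q\Big(\rho Q-\frac{18b^2}a\Big)\geq\Big(\rho Q-\frac{18b^2}a\Big)^2.
\]
Since $\rho Q\geq22b^2/a$, this proves~\eqref{qj}.

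From~\eqref{qj},~\eqref{qerr} and~\eqref{inc} it follows that
\[
q_{n+1}\leq-\rho Q+\frac{20b^2}a\leq-2b,\qquad q_n\leq-\rho Q+\frac{21b^2}a.
\]
In particular $q_{n+2}\neq0$, which excludes possibility (iii) of Appendix~\ref{app:upper}. So $m'\in\{n,n+1\}$ is a crossing, and~\eqref{grow} holds. Moreover, $\hat q(j)\leq-4b$ by~\eqref{qj}, while $\hat q(i_0)\geq\hat q(t_1)-b>-b$. Hence $j>i_0$ and $\delta_{m'+1}=-L$.

\step{Step 4: Iteration.}
By symmetry, let $x_{2,0}>0$. Then $z_0=0$ and $q_0=Q_1\coloneqq x_{2,0}/h\geq C>\beta$. Since $x_{1,1}=hx_{2,0}>h^2\beta$, the index $0$ is a crossing with $z_1>0$.

Apply~\eqref{dist} up to and including $\delta_{m'+1}$. These values determine the crossing $m'$ and its amplitude, and the mirror image of the assumption on $\delta_{m+1}$ in Step~1 holds at $m'$. The construction can thus be repeated with alternating signs as long as the amplitude is at least $C$. If the amplitude drops below $C$, the disturbance is held constant from then on.

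In case (a), $Q_i\geq\rho C/(\rho-1)$ and~\eqref{grow} imply $Q_{i+1}\geq Q_i+(\rho-1)C$. So $q_k$ is unbounded. By~\eqref{be}, $z_k$ is unbounded too, and $|x_{1,k}|\geq h^2|z_k|$.

In case (b), $\rho=1$ and $Q_1\geq2C$. By~\eqref{grow}, $Q_i\geq Q_1/2\geq C$ for all $i\leq1+Q_1/(2C)$. There are at least $Q_1/(2C)$ such half-turns. Each of them ends in a crossing, so $q_k$ changes its sign, which takes at least $Q_1/(2b)$ steps by~\eqref{inc}. Hence $K\geq Q_1^2/(4bC)$.

Finally, the sequence $\Delta_k=\delta_{k+2}$ consists of alternating blocks of the values $L$ and $-L$, separated by single zeros. Set $\ell_k=\Delta_k$ if $\Delta_k\neq0$, and $\ell_k=\Delta_{k-1}$ otherwise. For the signal $\Delta(t)=\ell_k$ on $[kh,(k+1)h)$, the right-hand side of~\eqref{avg} equals $(\ell_k+\ell_{k+1})/2=\Delta_k$.\qed

\end{document}
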